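# Identifying a Unique Optimal Vertex from Any Feasible Point Better than the Second-Best Vertex with Logarithmically Many Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tapia and Zhang showed that if $x^k$ converges to a nondegenerate vertex $x^*$ of a linear program, then the diagonal of a scaled projection matrix converges to $\operatorname{sign}(x^*)$ with error $O(\|x^k-x^*\|^2)$. We use the off-diagonal entries of that matrix to make the identification exact and to give it an explicit range of validity. Suppose that a standard-form program with $m$ equations has exactly one optimal vertex, which may be degenerate. From any feasible point that is better than the second-best vertex, at most $2+\lfloor\log_4(2m+4)\rfloor$ projections and one linear solve recover the optimal vertex in exact arithmetic. Neither centrality nor a condition number enters. No continuous indicator can guarantee identification at any fixed fraction of this threshold. When there are several optimal vertices, the same procedure returns independent columns that include every variable positive throughout the current level set. Dual, primal-dual and randomized versions are also given.

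## 1 Introduction

We consider the linear program

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\quad x\ge 0, \tag{1.1}$$

in which $A\in\mathbf R^{m\times n}$ has rank $m<n$, together with its dual

$$\text{maximize } b^Ty\quad\text{subject to } A^Ty+z=c,\quad z\ge 0. \tag{1.2}$$

Throughout, (1.1) is assumed to have an optimal solution, of value $\zeta$. For feasible $x$ we write $g(x)=c^Tx-\zeta$. We let $\Delta$ be the smallest value of $g$ at a nonoptimal vertex, with $\Delta=\infty$ if there is none.

An interior-point method approaches the optimal set without reaching it, so an exact answer has to be inferred from an iterate. Tapia and Zhang [17] proposed the indicator

$$q(x)=\operatorname{diag}\big(XA^T(AX^2A^T)^+AX\big),\qquad X=\operatorname{diag}(x).$$

Their main theorem states that if $x^k$ tends to a nondegenerate vertex $x^*$, then

$$\|q(x^k)-\operatorname{sign}(x^*)\|=O(\|x^k-x^*\|^2). \tag{1.3}$$

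They obtained the same rate at a degenerate vertex by passing to a suitable subset of the rows of $A$. The constant in (1.3) depends on $A$ and on the smallest positive component of $x^*$. As a result, the indicator can point to a wrong basis even when $g(x)/\Delta$ is arbitrarily small.

Related work falls into two groups. The first reads information from the linear algebra of an interior-point iteration. Ye [20] and Ye and Todd [22] use containing ellipsoids to certify the status of individual variables. El-Bakry, Tapia and Zhang [8] and Facchinei, Fischer and Kanzow [9] study indicators that are asymptotically correct under degeneracy. Ye [21] and Mehrotra and Ye [15] terminate finitely once the gap of a well-centered pair is small relative to the positive components of a strictly complementary solution. Vavasis and Ye [18] use a gap among the sorted slacks at a central point. Allamigeon et al. [1] terminate exactly after a number of iterations governed by the shape of the central path. None of these results guarantees identification from a point known only to satisfy $g(x)<\Delta$.

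The second group uses pivoting. Purification [12] moves any feasible point to a vertex that is no worse, and so it succeeds as soon as $g(x)<\Delta$. Crossover methods [2, 10, 14] develop this approach further. Purification may, however, take $n-m$ successive ratio tests. Aggregating columns as in [13] replaces this bound by one of order $m\log(2n/m)$.

We show that, when the optimal vertex is unique, the threshold $\Delta$ of purification can be reached with

$$\pi(m)=2+\lfloor\log_4(2m+4)\rfloor$$

successive projections, followed by one linear solve (Theorem 3.1). For $m=10^6$ this is twelve projections. The procedure is deterministic, and for rational data it runs in polylogarithmic parallel time. We know of no published method that reaches this threshold in a polylogarithmic number of successive steps independent of the numerical data. Under the hypothesis of (1.3), our indicator equals $\operatorname{sign}(x^*)$ for all large $k$ (Theorem 3.2). All statements assume exact arithmetic.

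Two of our ingredients are known. The first is that shooting rays from an interior point detects nonredundant constraints [3]. The second is to select an extreme vector and project it out, as in column pivoting [5] and the successive projection algorithm [11], which select one vector per step. Damle and Sun [7] find many extreme points at once with random linear functions, whose number depends on a condition measure. Our contribution is to shoot along all columns of the projection matrix at once, and to prove that this divides its largest diagonal entry by at least four.

Section 2 defines the new indicator and establishes its properties. Section 3 applies it to primal, dual and primal-dual algorithms and bounds its cost. Section 4 treats problems with several optimal vertices. Section 5 gives examples showing the limits of the results, and Section 6 concludes.

## 2 Definition and Properties of the Swept Indicator

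Let $M$ be a real matrix with $n$ columns and rank $r$. For $d\in\mathbf R^n$ put $D=\operatorname{diag}(d)$, and let $S(d)$ be the support of $d$. We write $\mathbf 1_S$ for the 0–1 vector of a set $S$, and $M_S$ for the corresponding columns of $M$. Absolute values and inequalities are taken componentwise. Following [17], set

$$H(d)=DM^T(MD^2M^T)^+MD,\qquad q(d)=\operatorname{diag}H(d).$$

We shall work with the complementary matrix

$$P(d)=\operatorname{diag}(\mathbf 1_{S(d)})-H(d),\qquad \sigma(d)=\max_jP_{jj}(d).$$

The matrix $H(d)$ projects onto the range of $DM^T$, whose vectors vanish outside $S(d)$. Hence $P(d)$ is the orthogonal projection onto

$$L(d)=\{u:\ MDu=0,\ \ u_i=0\text{ for } i\notin S(d)\}.$$

In particular, $P(d)=0$ exactly when the columns of $M_{S(d)}$ are independent, and in that case $q(d)=\mathbf 1_{S(d)}$.

To *remove* a set $J\subseteq S(d)$ is to replace those components of $d$ by zero. The resulting vector $d'$ satisfies

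$$L(d')=\{u\in L(d):u_J=0\},\qquad\text{and hence}\qquad P_{jj}(d')\le P_{jj}(d)\ \text{ for all } j. \tag{2.1}$$

Given $x\in\mathbf R^n$, let $d^0=x$ and obtain $d^t$ from $d^{t-1}$ as follows.

- **Stage 1 (rounding).** Remove every $j\in S(x)$ with $q_j(x)<1/2$.
- **Stage $t\ge2$ (a sweep).** In each nonzero column of $P(d^{t-1})$ choose an entry of largest absolute value, breaking ties arbitrarily. Remove the row indices of all the chosen entries.

With $T=1+\lfloor\log_4(2r+2)\rfloor$, the *swept indicator* is

$$\hat q(x)=q(d^T).$$

For $M=A$, the first stage rounds the Tapia–Zhang indicator. If this already leaves a basis, the later stages change nothing.

The first lemma explains why a removal is safe.

**Lemma 2.1** *If the index $i$ is removed at some stage, then there is a vector $h$ with*

$$Mh=0,\qquad |h|\le|x|,\qquad h_i=-x_i.$$

**Proof:** Let $i$ be removed at stage $t$, and write $d=d^{t-1}$ and $P=P(d)$. Some nonzero column $u$ of $P$ satisfies $|u_i|=\|u\|_\infty$. For $t\ge2$ this holds by definition. For $t=1$ take column $i$. Indeed $P_{ii}>1/2$, and $P^2=P$ gives

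$$\sum_{\ell\ne i}P_{\ell i}^2=P_{ii}(1-P_{ii})<P_{ii}^2.$$

The vector $u$ lies in $L(d)$, and $d$ agrees with $x$ on $S(d)$. Therefore $MXu=MDu=0$, and $h=-Xu/u_i$ has the required properties. □

The next lemma measures the progress made by a sweep. The tolerance $\eta$ will be needed only for the randomized version.

**Lemma 2.2** *Let $P=P(d)$, $\sigma=\sigma(d)>0$ and $\eta\ge0$. Suppose $J\subseteq S(d)$ contains, for each $j$ with $P_{jj}>\eta\sigma$, an index $i$ such that*

$$|P_{ij}|\ge P_{jj}-\eta\sigma .$$

*If $d'$ is obtained by removing $J$, then $\sigma(d')\le(\tfrac14+\eta)\sigma$.*

**Proof:** Let $P'=P(d')$, and let $p_j=Pe_j$ be the $j$-th column of $P$, so that $p_i^Tp_j=P_{ij}$. Every $u\in L(d)$ satisfies $u_i=p_i^Tu$. By (2.1), $p_i$ is therefore orthogonal to $L(d')$ for $i\in J$, that is, $P'p_i=0$. Also $P'e_j=P'p_j$, because $L(d')\subseteq L(d)$.

If $P_{jj}\le\eta\sigma$, then $P'_{jj}\le\eta\sigma$ by (2.1). Otherwise put $a=P_{jj}-\eta\sigma>0$ and choose $i\in J$ with $|P_{ij}|\ge a$. Then $0<P_{ii}\le\sigma$. With $\alpha=P_{ij}/P_{ii}$,

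$$P'_{jj}=\|P'(p_j-\alpha p_i)\|_2^2\le\|p_j-\alpha p_i\|_2^2=P_{jj}-\frac{P_{ij}^2}{P_{ii}}\le\eta\sigma+a-\frac{a^2}{\sigma}.$$

Finally, $a-a^2/\sigma\le\sigma/4$ for every real $a$. □

The diagonal of a nonzero projection cannot be uniformly small. This turns the geometric decrease into termination.

**Lemma 2.3** *If $P(d)\ne0$, then $\sigma(d)\ge1/(r+1)$. Moreover, for every $x\in\mathbf R^n$,*

$$\sigma(d^t)\le2\cdot4^{-t}\qquad(t\ge1). \tag{2.2}$$

*Consequently $\hat q(x)$ is the 0–1 vector of $S(d^T)$, and these columns of $M$ are independent.*

**Proof:** Suppose $\nu=\operatorname{tr}P(d)=\dim L(d)\ge1$. Then $|S(d)|=\nu+\operatorname{rank}M_{S(d)}\le\nu+r$. The diagonal of $P(d)$ vanishes outside $S(d)$, so

$$\sigma(d)\ge\frac{\nu}{\nu+r}\ge\frac1{r+1}.$$

An index that survives the rounding has $P_{jj}(d^0)\le1/2$, so (2.1) gives $\sigma(d^1)\le1/2$. The entry that a sweep chooses in column $j$ has absolute value at least $P_{jj}$. Thus Lemma 2.2 applies with $\eta=0$ whenever $P\ne0$, and (2.2) follows. Since $4^T>2r+2$, we have $\sigma(d^T)<1/(r+1)$. Hence $P(d^T)=0$. □

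## 3 Applications of the Swept Indicator

We say that a set $S$ *identifies* a vertex $x^*$ if $S\supseteq S(x^*)$ and the columns of $A_S$ are independent. In that case $x^*_S$ is the only solution of $A_Sx_S=b$, so one linear solve gives $x^*$. If $x^*$ is nondegenerate, then $S$ is its basis and $\mathbf 1_S=\operatorname{sign}(x^*)$.

### Primal Algorithms

Let $x$ be feasible. Compute the swept indicator with

$$M=\begin{bmatrix}A\\ c^T\end{bmatrix},$$

and let $S'$ be its support. By Lemma 2.3, no nonzero $h$ supported on $S'$ satisfies both $Ah=0$ and $c^Th=0$. The null space of $A_{S'}$ thus has dimension zero or one. If the dimension is zero, put $\hat S(x)=S'$.

Otherwise let $h$ span that null space, extended by zeros and signed so that $c^Th<0$. Since (1.1) is bounded below, $h$ has a negative component. Obtain $\hat S(x)$ from $S'$ by deleting one index that attains

$$\alpha=\min\{x_i/|h_i|:\ h_i<0\}. \tag{3.1}$$

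Up to sign, $h$ can be taken to be $X$ times a nonzero column of $P(d^T)$, now formed with $M=A$. The whole computation therefore uses at most $\pi(m)$ projections.

Let $F(x)$ be the set of variables that stay positive on the level set of $x$:

$$F(x)=\{i:\ w_i>0\text{ for every feasible } w \text{ with } c^Tw\le c^Tx\}.$$

**Theorem 3.1** *Let $x$ be any feasible point of (1.1).*

1. *The set $\hat S(x)$ contains $F(x)$, and the corresponding columns of $A$ are independent.*
2. *If $g(x)<\Delta$, then $\hat S(x)$ contains every variable that is positive at all optimal vertices.*
3. *If $g(x)<\Delta$ and $x^*$ is the only optimal vertex, then $\hat S(x)$ identifies $x^*$, whether or not $x^*$ is degenerate.*

**Proof:** The columns are independent because either $A_{S'}$ has a trivial null space, or its null space is spanned by $h$ and the deleted index has $h_i\ne0$.

We claim that each $i\notin\hat S(x)$ has a *witness*, by which we mean a feasible point $w^i$ with

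$$w^i_i=0,\qquad S(w^i)\subseteq S(x),\qquad c^Tw^i\le c^Tx. \tag{3.2}$$

If $x_i=0$, take $w^i=x$. If $i$ is removed in one of the stages, take $w^i=x+h$ with $h$ from Lemma 2.1. This works because $Ah=0$, $c^Th=0$ and $|h|\le x$. If $i$ is deleted by (3.1), take $w^i=x+\alpha h$ with $\alpha$ and $h$ as there. A witness shows that $i\notin F(x)$, so part 1 holds.

Next we show that

$$\text{if } w \text{ is feasible and } g(w)<\Delta,\text{ then } S(w)\supseteq S(v)\text{ for some optimal vertex } v. \tag{3.3}$$

Write $w=\sum_v\lambda_vv+\rho$, where the sum is a convex combination of vertices, $\rho\ge0$ and $A\rho=0$. Since (1.1) is bounded below, $c^T\rho\ge0$. If all the weight were on nonoptimal vertices, we would have $g(w)\ge\Delta$. So some optimal vertex $v$ has $\lambda_v>0$, and $w\ge\lambda_vv$ proves (3.3).

When $g(x)<\Delta$, statement (3.3) applies to every point in the level set of $x$. Hence $F(x)$ contains each variable that is positive at all optimal vertices. Parts 2 and 3 now follow from part 1. □

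The original indicator uses neither the cost vector nor feasibility of the iterates. The next theorem is the direct strengthening of (1.3) in that setting.

**Theorem 3.2** *Let $M=A$. Let $x^*$ be any vertex of (1.1), let $B=S(x^*)$, and let $N$ be the complement of $B$. The support of $\hat q(x)$ identifies $x^*$ if either of the following holds:*

1. *$x\in\mathbf R^n$ satisfies $|A_B^+A_N|\,|x_N|<|x_B|$;*
2. *$x^*$ is the only optimal vertex, and $x$ is feasible with $g(x)<\Delta/2$.*

*In particular, for any sequence $x^k\to x^*$ in $\mathbf R^n$, the support of $\hat q(x^k)$ identifies $x^*$ for all large $k$. If $x^*$ is nondegenerate, then $\hat q(x^k)=\operatorname{sign}(x^*)$ for all large $k$.*

**Proof:** In both cases $B\subseteq S(x)$; in the second this follows from (3.3). By Lemma 2.3 it remains to show that no $i\in B$ is removed. Suppose one is, and take $h$ from Lemma 2.1.

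In the first case, $Ah=0$ and the independence of the columns of $A_B$ give $h_B=-A_B^+A_Nh_N$. Thus $|h_B|\le|A_B^+A_N|\,|x_N|<|x_B|$, contrary to $h_i=-x_i$.

In the second case, both $x+h$ and $x-h$ are feasible. Hence $g(x+h)=2g(x)-g(x-h)<\Delta$. By (3.3), $x_i+h_i>0$, which is again a contradiction.

The statements about sequences follow because condition 1 holds in a neighborhood of $x^*$. □

### Dual Algorithms

Let $\Delta_D$ be the smallest value of $\zeta-b^Ty$ at a nonoptimal vertex of (1.2), or $\infty$ if there is none. Choose a matrix $C$ whose rows form a basis of the null space of $A$, and a vector $\bar x$ with $A\bar x=b$. Since $b^Ty=\bar x^T(c-z)$, the map $y\mapsto c-A^Ty$ turns (1.2) into

$$\text{minimize } \bar x^Tz\quad\text{subject to } Cz=Cc,\quad z\ge0. \tag{3.4}$$

This map preserves vertices and objective gaps. Let $\hat Z(z)$ be the complement of the set $\hat S(z)$ computed for (3.4). It takes at most $\pi(n-m)$ projections.

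**Theorem 3.3** *Suppose $(y^*,z^*)$ is the only optimal vertex of (1.2), and let $(y,z)$ be dual feasible with $\zeta-b^Ty<\Delta_D$. Then $Z=\hat Z(z)$ satisfies $z^*_Z=0$ and $\operatorname{rank}A_Z=m$. Thus $y^*$ is the only solution of $A_Z^Ty=c_Z$.*

**Proof:** Theorem 3.1, applied to (3.4), shows that $z^*_Z=0$ and that the columns of $C$ outside $Z$ are independent. If $A_Z^Tv=0$, then $A^Tv$ is a null vector of $C$ supported outside $Z$. Hence $A^Tv=0$, and so $v=0$. □

### Primal-Dual Algorithms

With a feasible pair, both procedures can be run. For a nondegenerate problem their thresholds add.

**Theorem 3.4** *Suppose $B$ is an optimal basis whose basic variables and nonbasic reduced costs are all positive. If $x$ and $(y,z)$ are feasible and*

$$x^Tz<\Delta+\Delta_D,$$

*then at least one of $\hat S(x)$ and $\hat Z(z)$ equals $B$.*

**Proof:** By complementary slackness, both programs have unique optimal solutions. Since $x^Tz=g(x)+(\zeta-b^Ty)$, either $g(x)<\Delta$ or $\zeta-b^Ty<\Delta_D$. In the first case $\hat S(x)=B$ by Theorem 3.1. In the second, Theorem 3.3 shows that $\hat Z(z)$ is a subset of $B$ of rank $m$, so it equals $B$. □

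### The Identification Test and Its Cost

The procedure does not need the value of $\Delta$. One computes $S=\hat S(x)$, solves $A_Sx_S=b$, and continues the interior-point method if the result is infeasible. For a nondegenerate vertex, the reduced costs then decide optimality.

**Proposition 3.5** *For feasible $x$, the set $\hat S(x)$ can be computed in $O(m^2n)$ arithmetic operations. For rational input it can be computed in $NC^3$.*

**Proof:** The rounding stage costs $O(m^2n)$. Since $\sum_jq_j(x)\le r\le m+1$, at most $2r$ indices survive it. By (2.2), the dimension $\nu_t$ of $L(d^t)$ is then at most $4r\cdot4^{-t}$. A basis of $L(d^1)$ costs $O(m^3)$. From a basis matrix $W$ of $L(d^t)$, both $P(d^t)=W(W^TW)^{-1}W^T$ and a basis of $L(d^{t+1})$ cost $O(m^2\nu_t)$. All the sweeps and the last ratio test together therefore cost $O(m^3)$.

For the parallel bound, let $K=DM^TMD$. Let $f$ be its characteristic polynomial divided by the highest power of the variable that divides it. As $K$ is symmetric, $f(K)/f(0)$ is the projection onto its null space, which is $I-H(d)$. Characteristic polynomials and powers of rational matrices are computable in $NC^2$ [4, 6]. Each component of $d^t$ is zero or a component of $x$, so the numbers do not grow from stage to stage. There are $O(\log m)$ stages. □

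The dense operation count thus has the same order as one evaluation of the original indicator. For sparse problems, Tapia and Zhang pointed out that even the diagonal of $H$ can be expensive. A random sketch, of the kind used for such diagonals by Spielman and Srivastava [16], reduces the number of linear solves without affecting correctness.

In the *randomized procedure* we omit the rounding stage and sweep until $P(d)=0$. Each sweep chooses its entries from

$$\tilde P=(P\Omega)(P\Omega)^T$$

instead of $P=P(d)$. Here $\Omega$ is a fresh $n\times s$ matrix of independent $N(0,1/s)$ entries, and $s=\lceil512\ln(4n^2)\rceil$. A sweep needs $s$ solves with the single matrix $MD^2M^T$, and $O(n^2s)$ other operations.

**Proposition 3.6** *The randomized procedure stops after at most $2+2\log_2(r+1)$ sweeps in expectation. Its output always satisfies the conclusions of Theorems 3.1–3.4 under their respective hypotheses.*

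**Proof:** The columns of $\tilde P$ lie in $L(d)$, so the proof of Lemma 2.1 still applies. At termination the remaining columns of $M$ are independent. The four theorems use no other property of the stages.

For fixed $u$ and $0<\epsilon<1$, the chi-squared tail bound [19, Example 2.11] gives

$$\Pr\Big(\big|\|\Omega^Tu\|_2^2-\|u\|_2^2\big|>\epsilon\|u\|_2^2\Big)\le2e^{-s\epsilon^2/8}.$$

Apply it with $\epsilon=1/8$ to the $n^2$ vectors $p_i+p_j$ $(i\le j)$ and $p_i-p_j$ $(i<j)$. With probability at least $1/2$, none of these bad events occurs. Polarization then yields

$$|\tilde P_{ij}-P_{ij}|\le(P_{ii}+P_{jj})/16\le\sigma/8\qquad\text{for all } i,j.$$

In that case, if $P_{jj}>\sigma/4$, column $j$ of $\tilde P$ is nonzero. The index $i$ chosen in it satisfies

$$|P_{ij}|\ge\tilde P_{jj}-\sigma/8\ge P_{jj}-\sigma/4.$$

By Lemma 2.2 with $\eta=1/4$, the sweep at least halves $\sigma$. Now $\sigma\le1$ initially, and $\sigma$ never increases. By Lemma 2.3, $1+\lfloor\log_2(r+1)\rfloor$ successful sweeps force $P=0$. The expected wait for each is at most two sweeps. □

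## 4 Extension to Problems with Several Optimal Vertices

If the optimal vertex is not unique, each removed variable still has a witness, but these variables need not vanish together at any feasible point. The witnesses then tell us where to search.

Start a search tree at $x$. At a node $w$, compute $S=\hat S(w)$. If $A_Sx_S=b$ has a nonnegative solution of cost at most $c^Tw$, return that vertex. Otherwise give $w$ one child for each $i\in S(w)\setminus S$, namely the witness for $i$ constructed in the proof of Theorem 3.1. The nodes on one level can be processed in parallel.

**Theorem 4.1** *Let the optimal face of (1.1) have dimension $\kappa$, and let $x$ be feasible with $g(x)<\Delta$. The search returns an optimal vertex within $\kappa+1$ levels, each having at most $n^\kappa$ nodes. No nondegeneracy assumption is needed.*

**Proof:** A returned vertex has cost at most $c^Tx$, so it is optimal. For feasible $w$, let $V(w)$ be the set of vertices $v$ with $S(v)\subseteq S(w)$ and $c^Tv\le c^Tw$. This set is nonempty, because the program restricted to the variables in $S(w)$ has an optimal vertex. All members of $V(x)$ are optimal, so its affine hull has dimension at most $\kappa$.

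Suppose the test fails at $w$, and choose $v\in V(w)$. Then $S(v)\not\subseteq\hat S(w)$, since otherwise the test would have returned $v$. Take $i\in S(v)\setminus\hat S(w)$, and let $w'$ be the corresponding child. By (3.2), $V(w')\subseteq V(w)$, and every member of $V(w')$ has $i$-th component zero. Since $v_i>0$, the affine hull of $V(w')$ has smaller dimension than that of $V(w)$.

The dimension can drop at most $\kappa$ times, so some node of depth at most $\kappa$ passes the test. Each node has at most $n$ children. □

## 5 Behavior of the Indicator on Examples

We begin with a problem on which even sorting the original indicator fails. Minimize $x_1+x_2$ subject to $x\ge0$ and

$$x_3=x_1+x_2+\delta^2,\qquad x_4=\dots=x_7=x_2+\delta^2,\qquad x_8=1-x_1-x_2 .$$

Here $\Delta=1$, and the optimal basis $\{3,\dots,8\}$ is nondegenerate. Take $x_1=x_2=\delta$, so that $g(x)=2\delta$, and let $M=A$. As $\delta\downarrow0$, the space $L(x)$ tends to the span of

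$$(1,0,\tfrac12,0,0,0,0,0)^T\quad\text{and}\quad(0,1,\tfrac12,1,1,1,1,0)^T.$$

It follows that

$$q(x)\to\tfrac1{26}(5,21,20,21,21,21,21,26)^T.$$

For small $\delta$, the six largest components leave $x_1$ and $x_3$ nonbasic. That basis is infeasible, since it gives $x_2=-\delta^2$.

Our rounding stage removes only index 1. The remaining space is spanned by

$$\Big(0,\,1,\,\tfrac1{2+\delta},\,\tfrac1{1+\delta},\dots,\tfrac1{1+\delta},\,\tfrac{-\delta}{1-2\delta}\Big)^T.$$

One sweep therefore removes index 2 and leaves the optimal basis.

Failure at arbitrarily small relative gaps is shared by every continuous indicator.

**Proposition 5.1** *Let $\phi$ be an $\mathbf R^n$-valued continuous function of the data and a strictly feasible primal-dual pair, and let $0<\gamma<1/2$. There is a program with $m=2$, $n=3$ and a unique, nondegenerate optimal vertex $x^*$, together with a strictly feasible pair, such that*

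$$x^Tz\le\gamma\Delta\qquad\text{and}\qquad\|\phi-\operatorname{sign}(x^*)\|_\infty\ge\tfrac12-\gamma .$$

**Proof:** Minimize $x_1$ subject to $x_2-x_1=\epsilon$, $x_1+x_3=1$ and $x\ge0$. Put $\delta=\gamma/3$, let $|\epsilon|<\delta$, and take

$$x=(\delta,\ \delta+\epsilon,\ 1-\delta),\qquad z=\mu\Big(\frac1\delta,\frac1\delta,\frac1{1-\delta}\Big),\qquad\frac1\mu=\frac2\delta-\frac1{1-\delta}.$$

Dual feasibility means $z\ge0$ and $z_1+z_2-z_3=1$, so the pair is strictly feasible. We have $\mu<\delta$. As $\epsilon\to0$, we get $x^Tz\to3\mu<\gamma$ and $\Delta\to1$.

For $\epsilon>0$ the solution is $(0,\epsilon,1)$, and for $\epsilon<0$ it is $(-\epsilon,0,1+\epsilon)$. By continuity, $\phi_1$ has the same limit from both sides. That limit is at distance at least $1/2$ from 0 or from 1. A small $\epsilon$ of the appropriate sign proves the claim. □

The constants in our two thresholds cannot be increased. For Theorem 3.2, consider the constraint $x_1+x_2=1$. The point $(\frac12,\frac12)$ has $g=\Delta/2$ for each of the costs $x_1$ and $x_2$, and their optimal bases differ. No rule that ignores $c$ can succeed for both.

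For Theorem 3.1, minimize $x_1+x_2$ subject to $x_1+x_3=1$, $x_2+x_4=1$ and $x\ge0$. The point $x=(1-\epsilon,\,2\epsilon,\,\epsilon,\,1-2\epsilon)$ has $g(x)=(1+\epsilon)\Delta$. With the cost row appended, $L(x)$ is spanned by $X^{-1}(1,-1,-1,1)^T$, so $q_3(x)\to1/5$ as $\epsilon\downarrow0$. The procedure then removes $x_3$, which is basic at the optimum.

Finally, the logarithmic order in Lemma 2.3 is attained.

**Proposition 5.2** *For each integer $\nu\ge2$ there is a program with $m=2^{12\nu}$, and a point satisfying condition 2 of Theorem 3.2, for which the procedure with $M=A$ needs $\nu$ sweeps.*

**Proof:** In $\mathbf R^\nu$ let $a_t=8^{-t}(e_1+\dots+e_t)$ for $1\le t\le\nu$, and put $E=\sum_ta_ta_t^T$. In the maximum row sum norm, $\|E\|\le\sum_tt\,64^{-t}<1/2$. The binomial series shows that $R=(I-E)^{1/2}$ satisfies $\|R-I\|<1/2$. Thus, for $\tau\in\{-1,1\}^\nu$, all components of $R\tau$ have absolute value between $1/2$ and $3/2$.

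Let $U$ have the rows $a_1^T,\dots,a_\nu^T$, followed by $2^{11\nu}$ copies of $64^{-\nu}(R\tau)^T$ for each $\tau$. Then $U^TU=E+R^2=I$. Choose $A$ of full row rank whose null space is the range of $U$. Let $e$ be the vector of ones, let $b=Ae$, and minimize $x_1+\dots+x_\nu$.

The solutions of $Ax=b$ are the points $x=e+U\xi$. Suppose $0\le x_t\le3\nu$ for all $t\le\nu$. Then $|\xi_1+\dots+\xi_t|\le3\nu8^t$, and so $\|\xi\|_1\le7\nu8^\nu$. Every other variable then differs from 1 by at most $\frac{21}2\nu8^{-\nu}<1$, and is positive. Hence $x_1=\dots=x_\nu=0$ defines the only vertex of cost at most $3\nu$, and $g(e)=\nu<\Delta/2$.

Start the procedure at $e$. Every row of $U$ has squared norm below $1/2$, so the rounding removes nothing. Suppose exactly the indices $1,\dots,k$ have been removed, where $0\le k<\nu$. Then $L(d)=\{U\xi:\xi_1=\dots=\xi_k=0\}$. So $P_{ij}$ is the inner product of rows $i$ and $j$ of $U$ over the coordinates $k+1,\dots,\nu$.

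Fix a remaining row $j$, and let $\beta>0$ be the absolute value of its coordinate $k+1$. Its later coordinates have absolute value at most $3\beta$. Therefore $|P_{k+1,j}|=8^{-k-1}\beta$, whereas

$$|P_{k+\ell,j}|\le3\ell\,8^{-k-\ell}\beta\quad(2\le\ell\le\nu-k),\qquad|P_{ij}|\le\tfrac92\nu\,64^{-\nu}\beta\quad(i>\nu).$$

Both bounds are smaller than $8^{-k-1}\beta$. Every nonzero column thus chooses row $k+1$, and each sweep removes just one index. □

## 6 Concluding Remarks

The projection matrix of Tapia and Zhang carries more information than its diagonal shows. Its columns give directions in which variables can safely be eliminated, and logarithmically many rounds of elimination leave an independent set of columns. When the optimal vertex is unique, this identifies it from every feasible point better than the second-best vertex.

Three limitations remain. First, the comparisons are made in exact arithmetic, and we have neither a rounding-error analysis nor computational experiments. Second, at a degenerate optimal vertex we recover the vertex, but a basis containing its support need not be dual feasible. Third, when there are several optimal vertices, the work bound for finding one in Theorem 4.1 is exponential in the dimension of the optimal face.
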